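# A sharp threshold for gradient descent in Gaussian physical design problems with large pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical design problems are usually solved by local methods, and it is rarely known how far the result is from the global optimum. I study this gap for the problem of maximizing the field at a detector, when the Green's function is an $n\times n$ Gaussian matrix and each design parameter controls a large but fixed number of sites. The mean-square material contrast is limited to $\rho<1$. When the pointwise limit on the contrast is a large constant, there is a sharp transition at $\rho=1/3$. Below it, projected gradient descent finds a nearly optimal design in a number of steps independent of $n$. Above it, every algorithm that accesses the Green's function through $o(n)$ matrix–vector products misses the optimum by a constant factor, whatever its running time, even though no admissible design is resonant. I determine both the optimum and the best value that such algorithms reach. If instead the contrast of each pixel is limited to $\sqrt\rho$ and $Q=1/(1-\rho)$ is large, the optimal normalized field is at least $\sqrt Q$, while the best value these algorithms reach is of order $(\log Q)^{3/2}$.

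## I. Introduction

In photonic design and related problems, one chooses a material distribution $\theta$ so that the solution of $(A+\mathrm{diag}(B\theta))x=b$ performs a given task. The problem is NP-hard in the worst case [2], but gradient methods often do well on it. They can be assessed on a given instance by comparison with convex bounds [2, 3]. When the two disagree, as they can for strongly coupled scatterers [4], the comparison does not say whether the bound is loose or the design is poor.

Trivedi [1] proposed an average-case analysis. He gave conditions under which gradient descent converges globally, provided that its trajectory avoids resonances, and checked them on average for random physics matrices. In his Gaussian ensemble the target response is comparable to that of the undesigned medium, and it is reached with a material change that vanishes as the system grows. This leaves open the problem of extracting the largest response from a given material, where multiple scattering matters. It also leaves open whether resonance is the only obstacle, and whether other optimizers do better than gradient descent.

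In this paper I answer these questions for the same Gaussian physics matrix, with bounded contrast and large pixels. The result has three parts. First, the global optimum is the ground-state energy of a spin glass with covariance $1/(1-q)$. Second, under a mean-square budget with a large pointwise cap, I find the exact limit of all algorithms that use sublinearly many matrix–vector products. It equals the optimum precisely when the budget is at most $1/3$, and gradient descent attains it for smaller budgets. Third, under box constraints the ratio between the optimum and the algorithmic limit becomes arbitrarily large. Thus a typical design problem can be well conditioned at every admissible design and still be hard.

The closest earlier results concern spin glasses built from independent Gaussian tensors. For these, incremental algorithms were developed in Refs. [5–8], and Huang and Sellke [9] proved them optimal, for even models, among algorithms that are Lipschitz in the disorder. That class includes gradient methods run for a bounded number of steps. My algorithmic value is their formula for the covariance above, and my matching algorithm adapts Refs. [6–8]. The value $1/3$ is where the corresponding spherical landscape stops being topologically trivial [10].

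Those results do not apply directly here, because one matrix is reused at every order of scattering. The lower bound below also needs no stability assumption and allows $o(n)$ adaptive steps. It uses the matrix–vector query model, which was studied for eigenvector computation in Ref. [11]. Wavefront shaping has previously been related to spin glasses with pairwise couplings [12]. To my knowledge, no average-case hardness theorem was known for bi-affine physical design.

## II. Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $\theta,\theta'\in\mathbb R^m$, I write $\langle\theta,\theta'\rangle=\theta^{\mathsf T}\theta'/m$ and $|\theta|_2^2=\langle\theta,\theta\rangle$. For random variables, the same symbols denote the $L^2$ inner product and norm.

The $n=rm$ sites are divided into $m$ pixels of $r$ sites each. For $\theta,d\in\mathbb R^m$, set $\Theta=\mathrm{diag}(\theta)\otimes I_r$ and $D=\mathrm{diag}(d)\otimes I_r$. For $v\in\mathbb R^n$, let $v^{(j)}\in\mathbb R^r$ be $\sqrt n$ times the restriction of $v$ to pixel $j$.

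Both $o(1)$ and "with high probability" (w.h.p.) refer to $n\to\infty$ with $r$ fixed. Constants in $O(\cdot)$ may depend on quantities fixed before $r$, but not on $r$ or $n$. Those in $O_\rho(\cdot)$ depend only on $\rho$. Throughout,
$$\xi(q)=\frac1{1-q},\qquad \xi'=\xi^2,\qquad \xi''=2\xi^3 .$$

## III. Summary of results

The physics matrix is that of Problem 1 in Ref. [1], rescaled so that its inverse has bounded norm.

**Problem 1.** Fix $\rho\in(0,1)$, $K\ge\sqrt\rho$ and deterministic unit vectors $b,c\in\mathbb R^n$. Let $G$ have independent $\mathcal N(0,1/n)$ entries, and set $A=G^{-1}$ and $B=-I_m\otimes\mathbf 1_r$. The state and adjoint state are $x(\theta)=(A-\Theta)^{-1}b$ and $z(\theta)=(A-\Theta)^{-\mathsf T}c$. Maximize
$$H(\theta)=\sqrt r\,c^{\mathsf T}x(\theta)\quad\text{over}\quad \mathcal D=\{\theta:\ |\theta|_2^2\le\rho,\ \|\theta\|_\infty\le K\}.$$

I call a design non-resonant if its resolvent is bounded independently of $n$. This differs from the entrywise condition of Ref. [1], which would exclude focusing onto a localized detector.

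**Proposition 1.** Let $\sigma=(1-\sqrt\rho)^2/(4K+4)$. If $r$ is large enough in terms of $\rho$ and $K$, then with probability $1-e^{-\Omega(n)}$,
$$\|G\|<3\quad\text{and}\quad\|(I-G\Theta)^{-1}\|<1/\sigma\ \text{ for all }\theta\in\mathcal D. \tag{1}$$

**Definition 1.** A *$T$-query algorithm* knows all the data except $G$. It adaptively chooses $T$ vectors $v$, receives $Gv$ or $G^{\mathsf T}v$ for each as it requests, and outputs a design in $\mathcal D$. It may use randomness and unlimited computation.

By (1), iteration on the normal equations performs a forward or adjoint simulation, for any admissible design and unit source, to accuracy $n^{-a}$ with $O(\log n)$ queries. Here $a$ is any constant. Lower bounds for $o(n)$ queries therefore cover every method based on $o(n/\log n)$ such simulations, including quasi-Newton methods, annealing and learned surrogates. On the other hand, $n$ queries reveal $G$.

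Define
$$\mathcal P(\phi)=\frac12\Big[\phi(0)+\int_0^\rho\Big(\xi''\phi+\frac1\phi\Big)dq\Big],\qquad \mathrm{OPT}(\rho)=\min_\phi\mathcal P(\phi),$$
where $\phi$ ranges over continuous, nonnegative, nonincreasing, concave functions on $[0,\rho]$. Also define
$$\mathrm{ALG}(\rho)=\begin{cases}\dfrac{\sqrt\rho}{1-\rho},&\rho\le\frac13,\\[2mm] \sqrt{\dfrac8{1-\rho}}-\dfrac{3\sqrt3}2,&\rho>\frac13.\end{cases}$$

**Theorem 1.** Let $\rho\in(0,1)$ and $\varepsilon>0$. For $K\ge K_0(\rho,\varepsilon)$ and $r\ge r_0(\rho,\varepsilon,K)$:

(a) $|\max_{\mathcal D}H-\mathrm{OPT}(\rho)|\le\varepsilon$ w.h.p.

(b) The output of any $o(n)$-query algorithm has $H\le\mathrm{ALG}(\rho)+\varepsilon$ w.h.p.

(c) An algorithm with $O(\log n)$ queries and polynomially many arithmetic operations attains $H\ge\mathrm{ALG}(\rho)-\varepsilon$ w.h.p.

Moreover, $\mathrm{ALG}(\rho)=\mathrm{OPT}(\rho)$ for $\rho\le1/3$, and $\mathrm{ALG}(\rho)<\mathrm{OPT}(\rho)$ for $\rho>1/3$.

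The number of queries needed for a nearly optimal design thus jumps from $O(\log n)$ to order $n$ at $\rho=1/3$. Below the threshold no special algorithm is needed. Consider projected gradient descent on the cost $-H$, with the gradient taken with respect to $\langle\cdot,\cdot\rangle$:
$$\theta_0=0,\qquad \theta_{t+1}=\mathrm{Proj}_{\mathcal D}\big(\theta_t+\eta\nabla H(\theta_t)\big). \tag{2}$$

**Theorem 2.** Let $\rho<1/3$, $0<\eta\le\eta_0(\rho)$, $\varepsilon>0$ and $K\ge K_0(\rho,\varepsilon)$. There is a $t$, independent of $r$ and $n$, such that for all sufficiently large $r$, $H(\theta_t)\ge\max_{\mathcal D}H-\varepsilon$ w.h.p.

The choice $K=\sqrt\rho$ gives box constraints, with each pixel ranging between two materials. Put $Q=1/(1-\rho)$. This is the factor by which multiple scattering enhances $\|x\|^2$ in a typical two-material design.

**Theorem 3.** There are absolute constants $C_1,C_2,Q_0>0$ such that, for $K=\sqrt\rho$, $Q\ge Q_0$ and $r\ge r_0(Q)$:

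(a) W.h.p. some design in $\{\pm\sqrt\rho\}^m$ has $H\ge\sqrt Q$.

(b) The output of any $o(n)$-query algorithm has $H\le C_2(\log Q)^{3/2}$ w.h.p.

(c) An algorithm with $O(\log n)$ queries and polynomially many arithmetic operations attains $H\ge C_1(\log Q)^{3/2}$ w.h.p.

Replacing $c$ by $-c$ shows that (b) also bounds $|H|$. These algorithms therefore collect only a fraction $O(\log^3Q/Q)$ of the optimal intensity.

Section IV A proves Proposition 1, and Sec. IV B computes the optimum. Section IV C describes the fields that a query algorithm can produce. This description gives the lower bounds (Sec. IV D), the matching algorithms (Sec. IV E) and Theorem 2 (Sec. IV F).

## IV. Detailed proofs

### A. Absence of resonances

I use Gordon's inequality in the form of Theorem 3(i) of Ref. [13]. For compact index sets, a continuous function $\psi$ and independent $g,h\sim\mathcal N(0,I/n)$,
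$$\Pr\Big[\min_v\max_u\,(u^{\mathsf T}Gv+\psi)<a\Big]\le2\Pr\Big[\min_v\max_u\,(\|v\|g^{\mathsf T}u+\|u\|h^{\mathsf T}v+\psi)\le a\Big].$$

*Proof of Proposition 1.* Fix $\theta\in\mathcal D$. By continuity, $\Theta$ may be assumed invertible. Gordon's inequality compares the least singular value of $I-G\Theta$ with
$$\min_{\|v\|=1}\big(\|e\|-h^{\mathsf T}\Theta v\big),\qquad e=v-sg,\quad s=\|\Theta v\|.$$
Up to errors $o(1)$, we have $\|g\|=1$, $h^{\mathsf T}\Theta g=0$ and $\|\Theta g\|,\|\Theta h\|\le\sqrt\rho$. Up to the same errors, the quantity minimized is at least $(1-\sqrt\rho)\|e\|$, and
$$s\le s\sqrt\rho+K\|e\|,\qquad 1\le s+\|e\|\le\frac{K+1}{1-\sqrt\rho}\|e\|.$$
The minimum is therefore at least $4\sigma-o(1)$. So the least singular value has median at least $3\sigma$ for large $n$, uniformly in $\theta$.

That singular value is $K$-Lipschitz in $G$, so it is at most $2\sigma$ with probability at most $e^{-n\sigma^2/(2K^2)}$. The set $\mathcal D$ has a $\sigma/3$-net in the sup norm with $e^{O(m)}$ points. Since $m=n/r$, a union bound succeeds for large $r$. Finally, $\|G\|<3$ with exponentially high probability, which extends the bound from the net to $\mathcal D$. $\square$

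Let $\mathcal E$ be the open set of matrices satisfying (1). Put $R=(I-G\Theta)^{-1}$ and introduce the currents $y,w$, which satisfy
$$y=b+\Theta x,\quad x=Gy,\qquad w=c+\Theta z,\quad z=G^{\mathsf T}w .$$
On $\mathcal E$ these four vectors have norm $O(1)$. By the resolvent identity, they are $O(1)$-Lipschitz in $G$, and in $\theta$ for the sup norm. Differentiation gives
$$\langle\nabla H(\theta),d\rangle=\sqrt r\,z^{\mathsf T}Dx,\qquad \nabla_GH=\sqrt r\,wy^{\mathsf T}. \tag{3}$$

### B. The global optimum

**Lemma 1.** Let $G'=\tau G+\sqrt{1-\tau^2}\,G''$, where $G''$ is an independent copy of $G$ and $\tau\in[0,1]$. Let $y',w'$ be the currents for $(G',\theta')$, and let $q=\langle\theta,\theta'\rangle$. Then $c^{\mathsf T}x$, $y^{\mathsf T}y'-\xi(\tau q)$ and $w^{\mathsf T}w'-\xi(\tau q)$ tend to zero in probability, uniformly over deterministic $\tau$ and $\theta,\theta'\in\mathcal D$.

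The proof is in Appendix A.

Let $\mathcal H$ be the centered Gaussian process on the ball $|\theta|_2^2\le\rho$ with covariance $\xi(\langle\theta,\theta'\rangle)/m$. Its increments have standard deviation $O_\rho(|\theta-\theta'|_2/\sqrt m)$. Dudley's entropy bound gives
$$\mathbb E\sup_{|\theta-\theta'|_2\le\delta}|\mathcal H(\theta)-\mathcal H(\theta')|=O_\rho(\sqrt\delta). \tag{4}$$
The next lemma uses the interpolation method of Ref. [14].

**Lemma 2.** For any deterministic nonempty closed $\mathcal S\subseteq\mathcal D$, w.h.p.
$$\max_{\mathcal S}H=\mathbb E\max_{\mathcal S}\mathcal H+O(r^{-1/4}\log r).$$

*Proof.* Replace $\mathcal S$ by a $1/r$-net in the sup norm, so that $\log|\mathcal S|=O(m\log r)$. By (3) and (4), this changes both sides by $O(r^{-1/2})$.

Extend each $H(\theta)$ from $\mathcal E$ to a bounded, $O(\sqrt r)$-Lipschitz function $\tilde H_\theta$ of $G$. Lemma 1 gives $\mathbb E\tilde H_\theta=o(1)$. Set
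$$\Gamma_{\theta\theta'}(\tau)=r^{-1}\,\mathrm{tr}\big[\nabla\tilde H_\theta(G)^{\mathsf T}\nabla\tilde H_{\theta'}(G')\big].$$
This is always $O(1)$. When $G,G'\in\mathcal E$ it equals $(y^{\mathsf T}y')(w^{\mathsf T}w')$, which is $O(1)$-Lipschitz there. A Lipschitz extension of this product deviates from its mean by $s$ with probability at most $2e^{-\Omega(ns^2)}$. Lemma 1 and a union bound over pairs then give, for large $n$,
$$\mathbb E\max_{\theta,\theta'}\big|\Gamma_{\theta\theta'}(\tau)-\xi(\tau q)^2\big|=O\big(\sqrt{\log r/r}\big). \tag{5}$$

Let $\Psi(f)=(\lambda m)^{-1}\log\sum_\theta e^{\lambda mf_\theta}$. It differs from $\max f$ by $O(\lambda^{-1}\log r)$, and $\sum_{\theta,\theta'}|\partial_\theta\partial_{\theta'}\Psi|\le2\lambda m$. Take $\mathcal H$ independent of $G$ and $G''$, and put
$$f^s=\sqrt s\,(\tilde H-\mathbb E\tilde H)+\sqrt{1-s}\,\mathcal H.$$
The Gaussian covariance identity reads
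$$\mathrm{Cov}(F_1,F_2)=\frac1n\int_0^1\mathbb E\,\mathrm{tr}\big[\nabla F_1(G)^{\mathsf T}\nabla F_2(G')\big]\,d\tau.$$
Together with $\int_0^1\xi(\tau q)^2d\tau=\xi(q)$, it yields
$$\frac d{ds}\mathbb E\Psi(f^s)=\frac1{2m}\int_0^1\sum_{\theta,\theta'}\mathbb E\Big[\partial_\theta\partial_{\theta'}\Psi(f^s)\big(\Gamma_{\theta\theta'}(\tau)-\xi(\tau q)^2\big)\Big]d\tau .$$
By (5) this is $O(\lambda\sqrt{\log r/r})$. Choosing $\lambda=r^{1/4}$ compares the expected maxima. Finally, $\max\tilde H$ is $O(\sqrt r)$-Lipschitz in $G$, so it concentrates. $\square$

I use the following formula of Jagannath and Tobasco [15, Theorem 1.3 and Eq. (1.2.3)]; see also Ref. [16]. Consider a spherical spin glass with external field $h$ and mixture $\xi_0(t)=\sum_{p\ge2}\beta_p^2t^p$, convergent beyond $t=1$. Its limiting ground-state energy is
$$\frac12\min_\phi\Big[h^2\phi(0)+\int_0^1\Big(\xi_0''\phi+\frac1\phi\Big)dt\Big].$$
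The minimum is over continuous, nonnegative, nonincreasing, concave functions, and it is attained.

*Proof of Theorem 1(a).* On the sphere $|\theta|_2^2=s$, the process $\mathcal H$ is this model with $\beta_p^2=s^p$ and $h^2=s$. Indeed, its constant term is $o(1)$, and its linear term is an external field up to a rotation and a factor $1+o(1)$. Rescaling $t$ and $\phi$ shows that its maximum tends to $\mathrm{OPT}(s)$.

Restricting $\phi$ to a shorter interval shows that $\mathrm{OPT}$ is increasing. By concentration and (4), the maximum over the ball therefore tends to $\mathrm{OPT}(\rho)$.

A maximizer can be chosen with rotationally invariant law. It then satisfies $m^{-1}\sum_j\theta_j^4\le4$ w.h.p., so clipping its entries to $[-K,K]$ moves it by at most $2/K$. By (4), imposing the cap costs $O_\rho(K^{-1/2})$. Now apply Lemma 2. $\square$

*Proof of the last assertion of Theorem 1.* Let $q_*=\min(\rho,1/3)$ and $\kappa=q_*(1-q_*)^2$. Define the continuous nonincreasing function
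$$\phi_*(q)=\sqrt\kappa\quad(q\le q_*),\qquad \phi_*(q)=\xi''(q)^{-1/2}\quad(q_*<q\le\rho).$$
Direct integration gives
$$\mathcal P(\phi_*)=\frac{\sqrt{q_*}}{1-q_*}+\int_{q_*}^\rho\sqrt{\xi''}\,dq=\mathrm{ALG}(\rho). \tag{6}$$
For admissible $\phi$, integration by parts gives
$$2\mathcal P(\phi)-2\mathcal P(\phi_*)=\int_0^{q_*}\Big(\xi'(q)-\frac q\kappa\Big)(-d\phi)+\int_0^\rho\frac{(\phi-\phi_*)^2}{\phi\,\phi_*^2}\,dq .$$
Both terms are nonnegative, because $q(1-q)^2$ increases on $[0,1/3]$. If $\rho\le1/3$, then $\phi_*$ is constant and hence admissible. If $\rho>1/3$, it is strictly convex on $(1/3,\rho)$, so the last integral is positive at the minimizer. $\square$

*Proof of Theorem 3(a).* Let $\delta=Q^{-1/2}$ and let $\mathsf h$ be the binary entropy in nats. The Gilbert–Varshamov bound gives a set $\mathcal S\subset\{\pm\sqrt\rho\}^m$ of at least $e^{m(\log2-\mathsf h(\delta))}$ points with relative Hamming distances at least $\delta$. Distinct points have $\xi(\langle\theta,\theta'\rangle)\le\sqrt Q$. Sudakov–Fernique comparison with independent Gaussians gives
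$$\mathbb E\max_{\mathcal S}\mathcal H\ge\sqrt{2(Q-\sqrt Q)(\log2-\mathsf h(\delta))}-o(1).$$
Since $2\log2>1$, this exceeds $\sqrt Q+1$ for large $Q$. Apply Lemma 2. $\square$

### C. The fields that an algorithm can produce

By Gram–Schmidt orthogonalization and the addition of dummy queries, any $o(n)$-query algorithm can be arranged in $T=o(n)$ rounds of the following form. Round $t$ reveals $Gu_t$ and $G^{\mathsf T}v_t$, where $u_t,v_t$ are determined by the earlier history. The matrices $U=[u_1\cdots u_T]$ and $V=[v_1\cdots v_T]$ have orthonormal columns, with $u_1=b$ and $v_1=c$.

The next lemma uses the Gaussian conditioning technique of Refs. [17, 18].

**Lemma 3.** In round $t$ the algorithm can form independent vectors $g_t,h_t\sim\mathcal N(0,I/n)$, independent of the earlier history, with the following properties. Let $M_x=[g_1\cdots g_T]$, $M_z=[h_1\cdots h_T]$ and $M=[M_x\ M_z]$. W.h.p., in operator norm,
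$$GU=M_x+VM_z^{\mathsf T}U+o(1),\qquad G^{\mathsf T}V=M_z+UM_x^{\mathsf T}V+o(1). \tag{7}$$
Also w.h.p., simultaneously for all $\|d\|_\infty\le1$,
$$\|M^{\mathsf T}DM-\langle d,\mathbf 1\rangle I\|+\|M^{\mathsf T}Db\|+\|M^{\mathsf T}Dc\|=O(r^{-1/2}). \tag{8}$$
For $D=I$, the left side of (8) is $o(1)$.

*Proof.* Let $\Pi_t$ and $\Pi_t'$ project onto the spans of $u_1,\dots,u_t$ and $v_1,\dots,v_t$. By induction, given the first $t$ rounds, $(I-\Pi'_t)G(I-\Pi_t)$ is distributed as the same compression of a fresh Gaussian matrix. Using auxiliary independent vectors $\hat g_t,\hat h_t\sim\mathcal N(0,I/n)$, set
$$g_t=(I-\Pi'_{t-1})Gu_t+\Pi'_{t-1}\hat g_t,\qquad h_t=(I-\Pi_t)G^{\mathsf T}v_t+\Pi_t\hat h_t .$$
These vectors have the stated law.

The entry $v_s^{\mathsf T}Gu_t$ equals $h_s^{\mathsf T}u_t$ for $s<t$ and $v_s^{\mathsf T}g_t$ for $s\ge t$. Hence the errors in (7) are exactly $-V\Xi$ and $-U\Xi^{\mathsf T}$, where
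$$\Xi_{st}=v_s^{\mathsf T}g_t\quad(s<t),\qquad \Xi_{st}=h_s^{\mathsf T}u_t\quad(s\ge t).$$
These entries pair fresh Gaussian vectors with previously determined orthonormal vectors. They are therefore independent $\mathcal N(0,1/n)$ variables, and $\|\Xi\|=o(1)$ w.h.p.

The left side of (8) is convex in $d$, so it suffices to take $d\in\{\pm1\}^m$. Fix such a $d$ and a unit vector $a\in\mathbb R^{2T}$. The scalars $(Ma)^{\mathsf T}D(Ma)-\langle d,\mathbf 1\rangle$, $(Ma)^{\mathsf T}Db$ and $(Ma)^{\mathsf T}Dc$ have tails $2e^{-\Omega(ns^2)}$ for $s\le1$. A union bound over $2^m$ signs and a $1/4$-net of size $9^{2T}$ proves (8). For $D=I$ only the net is needed. $\square$

Call a design *explored* if its currents $y,w$ lie within $O(1/n)$ of the ranges of $U,V$ respectively. By (1), a known design can be explored with $O(\log n)$ additional rounds. For an explored design, define
$$\alpha=U^{\mathsf T}y,\quad\beta=V^{\mathsf T}w,\quad\hat x=M_x\alpha,\quad\hat z=M_z\beta,\quad N(\theta)_j=r^{-1/2}\,\hat x^{(j)}\cdot\hat z^{(j)}.$$
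Rounds added later change $\alpha$ and $\beta$ by only $O(1/n)$.

**Lemma 4.** W.h.p., all explored designs $\theta,\theta'$ satisfy the following, together with the analogous statements for the adjoint quantities.

(a) $x=\hat x+VM_z^{\mathsf T}y+o(1)$, and $\|x-\hat x\|=O(r^{-1/2})$.

(b) $\alpha_1=1+O(r^{-1/2})$, and $\alpha^{\mathsf T}\alpha'=\xi(\langle\theta,\theta'\rangle)+O(r^{-1/2})$.

(c) $H(\theta)=\langle\theta,N(\theta)\rangle+O(r^{-1/2})$.

*Proof.* (a) The first identity is (7) applied to $\alpha$. With $\gamma=M_z^{\mathsf T}y$, it gives
$$\gamma=M_z^{\mathsf T}b+M_z^{\mathsf T}\Theta M_x\alpha+M_z^{\mathsf T}\Theta V\gamma+o(1).$$
By (8), the first two terms are $O(r^{-1/2})$, and $\|\Theta M_z\|^2\le\rho+O(r^{-1/2})$. Since $\rho<1$, it follows that $\|\gamma\|=O(r^{-1/2})$.

(b) Substitute $y=b+\Theta\hat x+O(r^{-1/2})$ into $b^{\mathsf T}y$ and $y^{\mathsf T}y'$, and use (8). The first gives the claim about $\alpha_1$. The second gives $\alpha^{\mathsf T}\alpha'=1+\langle\theta,\theta'\rangle\alpha^{\mathsf T}\alpha'+O(r^{-1/2})$.

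(c) Both $c^{\mathsf T}\hat x$ and $b^{\mathsf T}\hat z$ are $o(1)$. So (a) gives
$$w^{\mathsf T}x=w^{\mathsf T}\hat x+\hat z^{\mathsf T}y+o(1)=z^{\mathsf T}\Theta\hat x+\hat z^{\mathsf T}\Theta x+o(1).$$
Consequently,
$$c^{\mathsf T}x=w^{\mathsf T}x-z^{\mathsf T}\Theta x=\hat z^{\mathsf T}\Theta\hat x-(z-\hat z)^{\mathsf T}\Theta(x-\hat x)+o(1).$$
The second term on the right is $O(1/r)$. Multiply by $\sqrt r$. $\square$

It is convenient to pass to limits. Sampling a pixel $j$ uniformly turns finitely many designs and vectors of bounded norm into random variables $\theta_j$ and $v^{(j)}$, whose joint laws are tight. Suppose that a claim failed with probability not tending to zero. For infinitely many $n$, one could select an outcome on which it fails and all the high-probability estimates hold. Along a subsequence, the joint law and the relevant bounded scalars would converge.

I call the result a *limit* of the algorithm. It suffices to prove each claim, with some slack, in every limit. Inside a limit, $\mathbb E$ refers only to the sampled pixel.

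**Lemma 5.** On events of probability $1-o(1)$, every limit has the following properties. The coefficient vectors must have bounded norm, but they and the time $t$ may depend on the entire run.

(a) Any finite list $Ma_1,\dots,Ma_L$ becomes a list of centered jointly Gaussian vectors in $\mathbb R^r$. The $r$ coordinates are independent, each with covariance matrix $(\lim a_k^{\mathsf T}a_l)_{k,l}$. The squared norms are uniformly integrable along the sequence.

(b) Any finite list of combinations of $\{g_s,h_s:s>t\}$ becomes independent of any finite list of combinations of $\{g_s,h_s:s\le t\}$ and $\{u_s,v_s:s\le t+1\}$.

The proof is in Appendix A. Uniform integrability allows averages such as $\langle\theta,N(\theta)\rangle$ and $v^{\mathsf T}\Theta Ma$, with $\|v\|$ bounded, to pass to the limit.

### D. Lower bounds on the number of queries

Part (c) of the next lemma is the central constraint. The queries made up to a given time can account for a strong field only if they already determine a corresponding part of the final design.

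**Lemma 6.** Fix $0=\nu_0<\dots<\nu_L$ with $\nu_L>\xi'(\rho)$, and let $r$ be large. Take any limit of an $o(n)$-query algorithm, passing to a further subsequence if necessary, and let $\vartheta$ be the limit of its output. There is a filtration $(\mathcal G_k)_{k\le L}$ and a martingale $0=N_0,\dots,N_L$ with the following properties, where $\mu_k=\mathbb E[\vartheta\mid\mathcal G_k]$ and $q_k=\mathbb E\mu_k^2$.

(a) $\lim H=\mathbb E[\vartheta N_L]+O(r^{-1/2})$.

(b) $\mathbb EN_k^2\le\nu_k$, and $N_k=r^{-1/2}X_k\cdot Z_k$ for independent isotropic centered Gaussian vectors $X_k,Z_k\in\mathbb R^r$.

(c) For $k<L$, either $N_{k+1}=N_k$ or $\nu_k\le\xi'(q_k)+O(r^{-1/2})$.

*Proof.* Explore the output. Let $\alpha_{\le t}$ be $\alpha$ with its entries after $t$ set to zero. Let $t_k$ be the largest $t\le T$ such that
$$\|\alpha_{\le t}\|^2\|\beta_{\le t}\|^2\le\nu_k.$$
Lemma 4(b) gives $t_0=0$ and $t_L=T$. Let $X_k,Z_k,Y_k,W_k$ be the limits of
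$$M_x\alpha_{\le t_k},\qquad M_z\beta_{\le t_k},\qquad y_k=\sum_{s=2}^{t_k+1}\alpha_su_s,\qquad w_k=\sum_{s=2}^{t_k+1}\beta_sv_s,$$
with the sums stopped at $T$. Let $\mathcal G_k$ be generated by these variables with indices up to $k$.

By Lemma 5, the processes $X$ and $Z$ are independent, and their increments after $k$ are jointly independent of $\mathcal G_k$. Hence $N_k=r^{-1/2}X_k\cdot Z_k$ is a martingale satisfying (b). Lemma 4(c) gives (a).

For (c), we may assume $t_k<T$, since otherwise $N_{k+1}=N_k$. Because $y_k\perp b$,
$$\|y_k\|^2=y_k^{\mathsf T}y=y_k^{\mathsf T}\Theta\hat x+O(r^{-1/2}\|y_k\|).$$
With $a=\lim\|y_k\|$, this becomes
$$a^2=r^{-1}\mathbb E[\vartheta\,Y_k\cdot X_L]+O(ar^{-1/2}).$$
Fatou's lemma gives $\mathbb E\|Y_k\|^2\le ra^2$. By independence, $Y_k\cdot(X_L-X_k)$ has second moment $O(ra^2)$. Thus $X_L$ can be replaced by $X_k$ at a cost $O(ar^{-1/2})$, and then $\vartheta$ can be replaced by $\mu_k$. Cauchy–Schwarz gives
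$$a\le\big(\mathbb E[\mu_k^2\|X_k\|^2/r]\big)^{1/2}+O(r^{-1/2}).$$

Let $S=\lim\|\alpha_{\le t_k+1}\|^2$, so that $S=a^2+1+O(r^{-1/2})$ by Lemma 4(b). The variable $\|X_k\|^2/r$ has mean at most $S$ and standard deviation $O(r^{-1/2})$. Therefore
$$S-1\le q_kS+O(r^{-1/2}),\qquad\text{that is,}\qquad S\le\xi(q_k)+O(r^{-1/2}).$$
The same bound holds for $\lim\|\beta_{\le t_k+1}\|^2$. By the choice of $t_k$, the product of these two limits is at least $\nu_k$. Since $\xi^2=\xi'$, this proves (c). $\square$

*Proof of Theorem 1(b).* Use a grid $(\nu_k)$ of mesh $\varepsilon/2$. Orthogonality of martingale increments gives
$$\mathbb E[\vartheta N_L]=\sum_k\mathbb E[(\mu_{k+1}-\mu_k)(N_{k+1}-N_k)]\le\frac12\sum_k\frac{q_{k+1}-q_k}{\phi_*(q_k)}+\frac12\sum_k\phi_*(q_k)\big(\mathbb EN_{k+1}^2-\mathbb EN_k^2\big).$$
Since $\phi_*$ is nonincreasing and $q_L\le\rho$, the first sum on the right is at most $\int_0^\rho dq/\phi_*$.

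Let $\psi$ be the inverse of $\xi'$ on $[1,\xi'(\rho)]$, extended by zero below $1$. By Lemma 6, every $s\in(\mathbb EN_k^2,\mathbb EN_{k+1}^2]$ satisfies $s\le\xi'(q_k)+\delta$, where $\delta=\varepsilon/2+O(r^{-1/2})$. Hence $\phi_*(q_k)\le\phi_*(\psi(s-\delta))$, and the second sum is at most
$$\int_{-\delta}^{\xi'(\rho)}\phi_*(\psi(s))\,ds=(1+\delta)\phi_*(0)+\int_0^\rho\xi''\phi_*\,dq .$$
By (6), $\lim H\le\mathrm{ALG}(\rho)+\varepsilon/2+O(r^{-1/2})$. This argument applies to every $K$. $\square$

*Proof of Theorem 3(b).* Take $\nu_k=4^k$ for $1\le k\le L=\lfloor\log_2Q\rfloor+1$. The martingale property gives
$$\mathbb E[\vartheta N_L]=\sum_{k<L}\mathbb E[(\vartheta-\mu_k)N_{k+1}].$$
Terms with $N_{k+1}=N_k$ vanish. For the others, Lemma 6(c) gives $1-q_k\le2^{1-k}$ when $r$ is large. A variable in $[-1,1]$ with mean $\mu$ has mean absolute deviation at most $1-\mu^2$. Applied conditionally, this gives $\mathbb E|\vartheta-\mu_k|\le2^{1-k}$.

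Put $\tilde N=2^{-k-1}N_{k+1}$. Lemma 6(b) implies
$$\mathbb Ee^{\lambda\tilde N}\le(1-\lambda^2/r)^{-r/2}\le e^{\lambda^2}\qquad(\lambda^2\le r/2).$$
Choosing $\lambda=\pm\sqrt{k+1}$ gives $\mathbb E(|\tilde N|-2\sqrt{k+1})_+\le e^{-k-1}$. The $k$th term is therefore at most
$$2^{k+1}\big(2\sqrt{k+1}\cdot2^{1-k}+2e^{-k-1}\big)\le8\sqrt{k+1}+2 .$$
Summing over $k<L$ proves the claim. $\square$

### E. Matching algorithms

**Lemma 7.** Let $\zeta_0,\zeta_1,\dots$ be independent standard Gaussians. Let $\mu_k=\psi_k(\zeta_0,\dots,\zeta_{k-1})$, $0\le k\le L$, be a martingale in their filtration, with $\mu_0=0$. Suppose that each $\psi_k$ is almost everywhere continuous and bounded by $K$, and that $q_k=\mathbb E\mu_k^2$ increases strictly, with $q_L<\rho$. Put $\omega_0=1$ and $\omega_k=\sqrt{\xi'(q_k)-\xi'(q_{k-1})}$. For any $\varepsilon>0$ and large $r$, an $O(\log n)$-query algorithm attains w.h.p.
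$$H\ge\sum_{k<L}\omega_k\,\mathbb E[\mu_{k+1}\zeta_k]-\varepsilon .$$

*Proof.* Start with $\theta_0=0$ and the convention $N(\theta_{-1})=0$. After exploring $\theta_k$, compute
$$\hat\zeta_k=\frac{N(\theta_k)-N(\theta_{k-1})}{\omega_k},\qquad\theta_{k+1}=\mathrm{Proj}_{\mathcal D}\,\psi_{k+1}(\hat\zeta_0,\dots,\hat\zeta_k),$$
where $\psi_{k+1}$ acts pixel by pixel. Output $\theta_L$.

Take any limit for each $r$, and then let $r\to\infty$. Suppose inductively that $\langle\theta_k,\theta_l\rangle\to q_{\min(k,l)}$ for $k,l\le i$. By Lemmas 4(b) and 5(a), $(N(\theta_k))_{k\le i}$ is a normalized sum of $r$ independent, identically distributed centered vectors. Their fourth moments are bounded, and their covariances tend to $\xi'(q_{\min(k,l)})$.

By the central limit theorem, $(\hat\zeta_k)_{k\le i}$ converges in law to $(\zeta_k)_{k\le i}$. Since $q_L<\rho$, the projections are eventually inactive. The designs up to step $i+1$ then converge in law, jointly with these variables, to the $\mu_k$. This closes the induction.

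Finally, Lemma 4(c) gives $H(\theta_L)\to\mathbb E[\mu_L\sum_{k\le L}\omega_k\zeta_k]$, which is the stated sum. $\square$

*Proof of Theorem 1(c).* Take $\mu_{k+1}-\mu_k=\sqrt{q_{k+1}-q_k}\,\bar\zeta_k$, where $\bar\zeta_k$ is $\zeta_k$ clipped symmetrically at a large level and rescaled to unit variance. This martingale is bounded. For large $K$, Lemma 7 therefore gives a value arbitrarily close to $\sum_k\omega_k\sqrt{q_{k+1}-q_k}$.

First choose $q_{k+1}=\kappa\,\xi'(q_k)$. This sequence increases to $q_*$, and the partial sums equal $\sqrt\kappa\,\xi'(q_k)$, which tends to $\sqrt{q_*}/(1-q_*)$. Stop close to $q_*$. If $\rho>1/3$, continue in small equal steps to just below $\rho$. The additional terms approximate $\int_{q_*}^\rho\sqrt{\xi''}\,dq$. The result follows from (6). $\square$

*Proof of Theorem 3(c).* Take $q_k=1-2^{-k}$, and let $L$ be maximal with $2^L<Q$. Define $a_k\ge0$ by
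$$\Pr(\zeta_k>a_k)=p_k:=\tfrac12\big(1-\sqrt{q_k/q_{k+1}}\big).$$
Then $\mu_{k+1}=\sqrt{q_{k+1}}\,\mathrm{sign}(\zeta_k+a_k\,\mathrm{sign}\,\mu_k)$ defines a martingale bounded by $\sqrt\rho$. It satisfies
$$\mathbb E[\mu_{k+1}\zeta_k]=2\sqrt{q_{k+1}}\,\mathbb E[\zeta_k;\zeta_k>a_k]\ge a_kp_k.$$
For $k\ge1$, the quantities $p_k$, $a_k$ and $\omega_k$ are of orders $2^{-k}$, $\sqrt k$ and $2^k$. The sum in Lemma 7 is therefore at least a constant times $L^{3/2}$. $\square$

### F. Convergence of gradient descent

Let a dot denote differentiation with respect to $\theta$ in a direction $d$. The currents $\dot y=Dx+\Theta\dot x$ and $\dot w=Dz+\Theta\dot z$ can also be brought within $O(1/n)$ of the ranges of $U,V$ in $O(\log n)$ rounds. I assume that this is done for each direction used below, and I keep the symbols $\theta,d,N$ for their limits.

**Lemma 8.** Let $\theta$ be explored and let $\|d\|_\infty=O(1)$. In a limit, put $q=|\theta|_2^2$, $\xi=\xi(q)$, $e=N/|N|_2$, $p=\langle\theta,e\rangle$ and $\ell=\langle\theta,d\rangle$. Then:

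(a) $\langle\nabla H(\theta),d\rangle\ge\Lambda(d)-O(r^{-1/4})$, where
$$\Lambda(d)=\xi\langle d,e\rangle+2\xi^2p\ell-\sqrt{2\xi^3(q-p^2)(|d|_2^2+\xi\ell^2)}.$$

(b) If $\theta+d\in\mathcal D$ is explored, then for a constant $C_\rho$ depending only on $\rho$,
$$|H(\theta+d)-H(\theta)-\langle\nabla H(\theta),d\rangle|\le C_\rho|d|_2^2+O(r^{-1/4}).$$

*Proof.* Let $\dot\alpha=U^{\mathsf T}\dot y$ and $\dot\beta=V^{\mathsf T}\dot w$. The contraction argument of Lemma 4(a) gives $\dot x=M_x\dot\alpha+O(r^{-1/2})$, and likewise for $\dot z$. Since $z-\hat z=UM_x^{\mathsf T}w+o(1)$,
$$(z-\hat z)^{\mathsf T}\dot y=w^{\mathsf T}M_x\dot\alpha+o(1)=z^{\mathsf T}\Theta M_x\dot\alpha+o(1).$$
Using $Dx=\dot y-\Theta\dot x$, we get $(z-\hat z)^{\mathsf T}Dx=\hat z^{\mathsf T}\Theta M_x\dot\alpha+O(1/r)$. Insert this identity and its adjoint analogue into (3). The result is
$$\langle\nabla H(\theta),d\rangle=\langle d,N\rangle+\langle\theta,\dot N\rangle+O(r^{-1/2}), \tag{9}$$
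where $\dot N_j=r^{-1/2}\big[(M_x\dot\alpha)^{(j)}\cdot\hat z^{(j)}+\hat x^{(j)}\cdot(M_z\dot\beta)^{(j)}\big]$.

(a) Apply (8) to $y^{\mathsf T}\dot y$ and $\|\dot y\|^2$. Up to errors $O(r^{-1/2})$,
$$\alpha^{\mathsf T}\dot\alpha=\xi\ell+q\,\alpha^{\mathsf T}\dot\alpha,\qquad\|\dot\alpha\|^2=\xi|d|_2^2+2\ell\,\alpha^{\mathsf T}\dot\alpha+q\|\dot\alpha\|^2.$$
The same equations hold for $\beta$. Solving them and using Lemma 5(a) gives, with the same errors,
$$|N|_2=\xi,\qquad\langle e,\dot N\rangle=2\xi^2\ell,\qquad|\dot N|_2^2=2\xi^3|d|_2^2+6\xi^4\ell^2.$$
In (9), split $\theta$ and $\dot N$ into their components along $e$ and orthogonal to $e$. Cauchy–Schwarz on the orthogonal components proves (a).

(b) Let primes refer to $\theta+d$. We have
$$y'-y=Dx'+\Theta(x'-x),\qquad y'-y-\dot y=D(x'-x)+\Theta(x'-x-\dot x).$$
Take norms, and use (8) and $\rho<1$. Up to errors $O(r^{-1/4})$, this gives
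$$\|\alpha'-\alpha\|=O_\rho(|d|_2),\qquad\|\alpha'-\alpha-\dot\alpha\|=O_\rho(|d|_2^2).$$
The same bounds hold for $\beta$. By Lemma 5(a), they also hold for $|N'-N|_2$ and $|N'-N-\dot N|_2$ respectively. By Lemma 4(c) and (9), the remainder to be estimated is $\langle\theta,N'-N-\dot N\rangle+\langle d,N'-N\rangle+O(r^{-1/2})$. This proves (b). $\square$

*Proof of Theorem 2.* On $\mathcal E$, the update (2) has a Lipschitz constant polynomial in $n$. Any fixed number of its iterates can therefore be explored with $O(\log n)$ queries.

The next iterate $\theta^+$ maximizes $\langle\nabla H(\theta),\theta'-\theta\rangle-|\theta'-\theta|_2^2/(2\eta)$ over $\theta'\in\mathcal D$. For $\eta\le1/(2C_\rho)$, Lemma 8(b) therefore gives
$$H(\theta^+)-H(\theta)\ge\langle\nabla H(\theta),\theta'-\theta\rangle-\frac{|\theta'-\theta|_2^2}{2\eta}-O(r^{-1/4})\qquad(\theta'\in\mathcal D). \tag{10}$$
In particular, a step lowers $H$ by at most $O(r^{-1/4})$. Since $H(0)=o(1)$ and $H=\xi p+O(r^{-1/2})$, we have $p\ge-O(r^{-1/4})$ over any fixed number of steps.

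I first find an ascent direction without the cap. Set
$$d=e-\frac p\rho\theta,\qquad\tau^2=q-p^2,\qquad a=1-\frac q\rho,\qquad\Delta=1-\frac{p^2}\rho=\frac{\tau^2}\rho+a.$$
Then $\langle d,e\rangle=\Delta$, $\ell=pa$ and $|d|_2^2=\Delta^2+p^2\tau^2/\rho^2$. Since $\xi\tau^2\le1$,
$$\tau^2(|d|_2^2+\xi\ell^2)\le\tau^2\Delta^2+p^2(\tau^4/\rho^2+a^2)\le q\Delta^2.$$
Also $p\ell\ge0$. It follows that
$$\Lambda(d)\ge\xi\Delta\big(1-\sqrt{2q\xi}\big)\ge\Delta\Big(1-\sqrt{\frac{2\rho}{1-\rho}}\Big). \tag{11}$$
The last factor is positive because $\rho<1/3$.

To respect the cap, let $\bar e$ be the vector $(1-q)N(\theta)$ clipped to $[-\sqrt K,\sqrt K]$. Put $\bar p=\max(\langle\theta,\bar e\rangle,0)$ and
$$\bar d=\bar e-(\bar p/\rho+K^{-1/2})\theta .$$
For all sufficiently small $s>0$, depending only on $\rho$ and $K$, we have $\|\theta+s\bar d\|_\infty\le K$. For such $s$ we also have
$$\rho-|\theta+s\bar d|_2^2\ge(\rho-q)\Big(1-\frac{2s\bar p}\rho\Big)+\frac{2sq}{\sqrt K}-s^2|\bar d|_2^2\ge\frac{2s\rho}{\sqrt K}-s^2|\bar d|_2^2\ge0 .$$
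Thus $\theta+s\bar d\in\mathcal D$. Lemma 5(a) gives $\mathbb Ee^4\le9$, so $|\bar d-d|_2=O_\rho(K^{-1/2})+O(r^{-1/4})$. The function $\Lambda$ is $O_\rho(1)$-Lipschitz, so (11) holds for $\bar d$ up to these errors.

Suppose that $H(\theta)\le\mathrm{ALG}(\rho)-\varepsilon/3$. For $p\ge0$ we have $\xi p\ge p/(1-p^2)$, and the right side equals $\mathrm{ALG}(\rho)$ at $p=\sqrt\rho$. Hence, for large $r$, $\Delta$ is bounded below in terms of $\rho$ and $\varepsilon$.

Choose $K$ large, then $s$ small, and use $\theta'=\theta+s\bar d$ in (10). By Lemma 8(a), for large $r$ the step gains at least a constant $g>0$ that is independent of $r$. Within $t=\lceil\mathrm{ALG}(\rho)/g\rceil$ steps the value therefore exceeds $\mathrm{ALG}(\rho)-\varepsilon/3$. The remaining steps lose $O(r^{-1/4})$. Theorem 1(a), together with $\mathrm{ALG}(\rho)=\mathrm{OPT}(\rho)$, completes the proof. $\square$

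## V. Conclusion and open problems

For Gaussian design problems with large pixels, the absence of resonances does not make the optimum accessible. Under a mean-square budget with a large pointwise cap, gradient descent is nearly optimal for $\rho<1/3$, and no algorithm with sublinearly many queries is nearly optimal for $\rho>1/3$. In the second regime, every valid upper bound must stay a constant factor above the designs that these algorithms find. A persistent gap between a bound and a computed design therefore need not indicate a loose bound.

Several questions remain. The proofs need large $r$, so single-site pixels are not covered. The lower bounds concern access through queries, and it is open whether a polynomial-time algorithm that reads all of $G$ can exceed $\mathrm{ALG}$. It would also be useful to know which of these conclusions hold for reciprocal media and for spatially local wave equations.

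## Appendix A: Proof of lemmas

*Proof of Lemma 1.* Insert into every expectation an $O(1)$-Lipschitz cutoff. It equals one when $(G,\theta)$ and $(G',\theta')$ satisfy the two norm bounds in (1), and zero when one of these bounds fails by a factor of two. By Proposition 1, terms containing its derivative are exponentially small.

On the support of the cutoff, all the inner products and normalized traces below are bounded and $O(1)$-Lipschitz. They therefore concentrate, and it suffices to compute their means.

Write $\partial_{ik}=\partial/\partial G_{ik}$ at fixed $G''$, and let $e_i$ be the standard basis vectors. Then
$$\partial_{ik}y=\Theta Re_i\,y_k,\qquad\partial_{ik}R=Re_ie_k^{\mathsf T}\Theta R,\qquad\partial_{ik}x'=\tau R'e_i\,y'_k.$$
Let $a$ be a deterministic vector and $P$ a deterministic matrix, both of bounded norm. Gaussian integration by parts in $x=Gy$ and $R=I+G\Theta R$ gives, up to exponentially small terms,
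$$\mathbb E\,a^{\mathsf T}x=n^{-1}\mathbb E\,y^{\mathsf T}\Theta Ra=O(1/n),$$
$$n^{-1}\mathbb E\,\mathrm{tr}[P(R-I)]=n^{-2}\mathbb E\,\mathrm{tr}[(\Theta R)^{\mathsf T}\Theta RP]=O(1/n),$$
$$\mathbb E\,x^{\mathsf T}Px'=\tau\,\mathbb E\big[n^{-1}\mathrm{tr}(PR')\,y^{\mathsf T}y'\big]+n^{-1}\mathbb E\,y^{\mathsf T}\Theta RPx'.$$

The first line proves the claim about $c^{\mathsf T}x$. It also shows that $y^{\mathsf T}y'=1+x^{\mathsf T}\Theta\Theta'x'+o(1)$ in probability. With $P=\Theta\Theta'$, the other two lines give
$$\mathbb E\,y^{\mathsf T}y'=1+\tau q\,\mathbb E\,y^{\mathsf T}y'+o(1).$$
Since $|q|\le\rho<1$, this proves the claim for $y$. Transposing $G$ and $G'$ proves it for $w$. $\square$

*Proof of Lemma 5.* Fix the lengths of the two lists in (b), a bound on the coefficient norms, a bounded Lipschitz test function $\psi$, and $\delta>0$. First take $t$ and the coefficients to be deterministic. Call the combinations of $\{g_s,h_s:s>t\}$ new, and the others old.

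The history through round $t$ determines the old vectors, including $u_{t+1}$ and $v_{t+1}$. Given this history, the pixel blocks of the new vectors are independent copies of a Gaussian variable $\zeta$ with the covariance stated in (a). Hoeffding's inequality gives
$$\Big|\frac1m\sum_j\psi(\mathrm{old}^{(j)},\mathrm{new}^{(j)})-\frac1m\sum_j\mathbb E_\zeta\,\psi(\mathrm{old}^{(j)},\zeta)\Big|\le\delta,$$
except with probability $e^{-\Omega(m)}$.

On the event $\|M\|\le2$, both averages are Lipschitz in the coefficients, with a constant independent of $n$. This follows from $m^{-1}\sum_j\|v^{(j)}\|\le\sqrt r\,\|v\|$. A net of fixed mesh for the coefficients, together with all choices of $t$, has $e^{o(m)}$ elements, because $T=o(n)$ and $r$ is fixed. A union bound therefore makes the estimate, with $2\delta$ in place of $\delta$, simultaneous over all times and coefficients. In particular, they may be chosen after the run.

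A diagonal argument over $\delta\to0$, the list lengths, the norm bounds and a countable determining family of test functions proves (b). Taking $t=0$ gives the Gaussian law in (a). Finally, $\|M^{\mathsf T}M-I\|=o(1)$ shows that the second moments converge to those of this law, which gives uniform integrability. $\square$
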